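# Exact Graph Field Integrators Meet Fibonacci Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski et al. (2023) showed that on unweighted graphs of bounded *connected* treewidth, the matrix $[f(\mathrm{dist}(u,v))]$ can be applied to a vector in near-linear time for an arbitrary function $f$. We determine what happens when connectivity is dropped. We introduce the *theta depth* $d$ of a graph class and give an exact integrator for bounded treewidth with exponent $\frac32-\frac{1}{4F_{2d+2}-2}$, where $F_j$ is the $j$-th Fibonacci number. These exponents are $1,\frac75,\frac{22}{15},\frac{61}{41},\ldots$, with limit $\frac32$. On every such class closed under taking minors and adding leaves, the exponent is optimal among integrators built from Hankel blocks, and any linear circuit that beats it for a generic $f$ yields subcubic matrix multiplication. In particular, adding one vertex to a tree raises the exponent from $1$ to $\frac75$.

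## 1. Introduction & Related Work

Let $G=(V,E)$ be a connected unweighted graph with $N$ vertices. Given a function $f$ and a field $\mathbf x\in\mathbb R^V$, *graph-field integration* (GFI) asks for

$$(\mathbf K_f\mathbf x)_u=\sum_{v\in V}f(\mathrm{dist}(u,v))\,\mathbf x_v\qquad\text{for all }u\in V.$$

Tensor fields are handled one coordinate at a time. We treat $f$ as an **arbitrary** table of values, as it is when it is learned. Direct evaluation takes quadratic time.

Choromanski et al. (2022) gave an $O(N\log^2N)$ algorithm for trees. Choromanski et al. (2023) extended it to graphs of *bounded connected treewidth* (BCTW), which have tree-decompositions with small connected bags. Connectivity is central to their proof. It leaves only a constant number of *signatures* (vectors of distances to a separator, up to a shift), and each pair of signatures costs one multiplication with a Hankel matrix. It is also restrictive, since it excludes even long cycles.

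This suggests a question: *If the bags need not be connected, which features of a graph determine the cost of integrating an arbitrary kernel?*

Existing results treat all graphs of a given treewidth alike. Cabello & Knauer (2009) introduced orthogonal range searching across separators. Cabello (2019) used it for sums of inverse distances, and Choromanski et al. (2026) used it for GFI with exponential and other structured kernels. Integrators for trees were developed further by Choromanski et al. (2024) and Roy et al. (2026). The closest work is by Gaspers & Lau (2019), who combined range searching with the Fast Fourier Transform (FFT) to compute the distance distribution in time $O(N^{3/2+\varepsilon})$ for bounded treewidth. Their method adapts to GFI and gives the best earlier bound we know of for arbitrary $f$ beyond BCTW graphs.

Let $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$, and put

$$e_j=\frac{3F_j-2}{2F_j-1}=\frac32-\frac1{4F_j-2},\qquad e_\infty=\frac32 .$$

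Our contributions are:

1. We define theta depth and give an exact algorithm, TiledFactorization, that runs in time $\tilde O(N^{e_{2d+2}})$ on classes of bounded treewidth and theta depth $d$ (Sec. 2.2, 2.3). Depth $0$ gives near-linear time, and covers both BCTW and outerplanar graphs.
2. We prove a **matching unconditional lower bound** for integrators built from Hankel blocks. It holds on every such class that is closed under taking minors and adding leaves (Sec. 2.4).
3. We prove a dichotomy for **all** minor-closed classes. If some theta graph is excluded, GFI takes near-linear time. Otherwise it is at least as hard as rectangular matrix multiplication, even with free pre-processing of $G$ and $f$ (Sec. 2.4).
4. We show that every depth occurs (Sec. 3).

## 2. TiledFactorization and Its Limits

Arithmetic operations have unit cost. Implicit constants may depend on the graph class, and so may the power of $\log N$ hidden by $\tilde O$.

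### 2.1 Tractability and Hankel Blocks

Following Choromanski et al. (2022), a pair $(\mathcal G,f)$ is *$T$-tractable* if GFI takes time $O(T)$ on the connected graphs of the class $\mathcal G$. The next definition isolates the operation on which the BCTW integrator is built.

**Definition 2.1** (Hankel cost). A set $X\times Y\subseteq V\times V$ is a *Hankel block* if $\mathrm{dist}(u,v)=\phi(u)+\psi(v)$ on it, for some integer functions $\phi,\psi$. Its *length* is one plus the difference between its largest and smallest distance. The *Hankel cost* $\mathrm{hc}(G)$ is the least total length of a family of Hankel blocks partitioning $V\times V$. We write $\mathrm{hc}_{\mathcal G}(N)$ for its maximum over connected graphs in $\mathcal G$ with at most $N$ vertices.

Once the field has been summed over the level sets of $\psi$, a block of length $L$ is integrated by FFT in time $O(L\log 2L)$. The Hankel cost therefore measures the total size of the FFTs, with all other work free.

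We use the following standard result.

**Theorem 2.2** (Bodlaender, 1996; Bodlaender & Hagerup, 1998). *For fixed $k$, a graph of treewidth at most $k$ has a rooted binary tree-decomposition of width at most $3k+2$, with $O(N)$ nodes and depth $O(\log N)$. It can be found in time $O(N)$.*

### 2.2 Beyond BCTW Graphs: Theta Depth

The *theta graph* $\Theta_t$ consists of two vertices joined by $t$ internally disjoint paths of length $t$. We measure how deeply such graphs can be nested.

A *double tree* in $G$ consists of two vertex-disjoint trees $T_1,T_2\subseteq G$ and a family of vertex-disjoint paths, called *rungs*. Each rung has one end in each tree and no other vertex in either. The double tree is *$t$-wide* if $\mathrm{dist}_G(T_1,T_2)\ge t$. For a set $\mathcal R$ of rungs, $T_c[\mathcal R]$ is the smallest subtree of $T_c$ containing their ends in $T_c$.

**Definition 2.3** (theta depth). A single rung is *$(0,t)$-nested*. A union of $t$ sets $\mathcal R_1,\ldots,\mathcal R_t$, called its *parts*, is *$(i+1,t)$-nested* if

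- each part is $(i,t)$-nested, and
- for $c=1,2$, the subtrees $T_c[\mathcal R_1],\ldots,T_c[\mathcal R_t]$ are pairwise at distance at least $t$ in $G$.

A *$(d,t)$-theta* is a $t$-wide double tree with a $(d,t)$-nested set of rungs. The *theta depth* of $\mathcal G$ is the supremum of those $d\ge1$ such that, for every $t$, some graph in $\mathcal G$ contains a $(d,t)$-theta. It is $0$ if there is no such $d$.

A $(d,t)$-nested set contains a $(d',t')$-nested set whenever $d'\le d$ and $t'\le t$. The case $d=1$ is close to the fat theta minors studied by Albrechtsen et al. (2025).

**Theorem 2.4.** *Let $\mathcal G$ have bounded treewidth and theta depth $d\le\infty$. Then $(\mathcal G,f)$ is $\tilde O(N^{e_{2d+2}})$-tractable for every $f$, by a deterministic algorithm and including pre-processing. The same bound holds for $\mathrm{hc}_{\mathcal G}(N)$ and for computing the distance distribution.*

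### 2.3 TiledFactorization

We prove Theorem 2.4 by describing the algorithm, with two lemmas deferred to the Appendix. Steps 1 and 2 follow Cabello & Knauer (2009) and Gaspers & Lau (2019). The gain comes from Step 3 and its analysis. The algorithm does not need to know $d$.

**Step 1: Separation.** Take the decomposition of Theorem 2.2. Assign each vertex to the highest node whose bag contains it, and each pair of vertices to the lowest common ancestor of their nodes.

Fix a node. Let $S$ be its bag, let $W$ be the union of the bags in its subtree, and put $n=|W|$. The sum of $n$ over all nodes is $O(N\log N)$. Every neighbor of a vertex in $W\setminus S$ lies in $W$.

For $s\in S$ put $a_s=\mathrm{dist}_G(s,\cdot)$. We compute these functions on $W$, processing the nodes from the top down. A path can leave and re-enter $W$ only through vertices shared by $S$ and the parent bag, whose mutual distances are already known. So it suffices to run Dijkstra's algorithm on $G[W]$ with those distances added as weighted edges.

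Of the pairs assigned to this node, $O(n)$ have a member in $S$. We treat each of them as a block of its own. The others form $\mathcal A\times\mathcal B$ and $\mathcal B\times\mathcal A$, where $\mathcal A$ and $\mathcal B$ are the sets of vertices assigned to the two child subtrees. By symmetry we consider only $\mathcal A\times\mathcal B$, on which

$$\mathrm{dist}(u,v)=\min_{s\in S}\,\big(a_s(u)+a_s(v)\big).$$

**Step 2: Boxes of signatures.** Order $S$ and fix $s\in S$. Put $\delta_r=a_r-a_s$ and call $\delta(u)=(\delta_r(u))_{r\ne s}$ the signature of $u$. The vertex $s$ is the first minimizer above exactly when

$$N+\delta_r(u)\;>\;N-\delta_r(v)-\mathbf 1[r\text{ comes after }s]\qquad\text{for all }r\ne s.$$

Both sides are nonnegative integers with $O(\log N)$ bits. Classify each inequality by the highest bit at which its sides differ, and by their common prefix above that bit.

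A *round* is a choice of $s$ and of one bit position for every $r$. There are $\tilde O(1)$ rounds. Within a round, each choice of prefixes gives a *cell*

$$U\times U'=\{u\in\mathcal A:\delta(u)\in Q\}\times\{v\in\mathcal B:\delta(v)\in Q'\},$$

where $Q$ and $Q'$ are products of integer intervals. In each coordinate, different prefixes give disjoint intervals. The cells of all rounds partition $\mathcal A\times\mathcal B$, and the nonempty ones are found by sorting. On a cell, $\mathrm{dist}(u,v)=a_s(u)+a_s(v)$.

**Step 3: Tiling.** A cell is a Hankel block, but its length can be far larger than $|U|+|U'|$, so we cut it up. A *dyadic interval* has the form $[i\lambda,(i+1)\lambda)$ with $\lambda\in\{1,2,4,\ldots\}$. A *dyadic square* is a product of two dyadic intervals of equal length. Let $\mathrm{opt}(U,U')$ be the least total side length of a family of dyadic squares covering $a_s(U)\times a_s(U')$.

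**Lemma 2.5.** *An optimal cover consisting of disjoint squares can be found in time $\tilde O(|U|+|U'|+\mathrm{opt}(U,U'))$.*

**Lemma 2.6.** *In each round, the sum of $\mathrm{opt}(U,U')$ over the cells is $\tilde O(n^{e_{2d+2}})$.*

**Step 4: Integration.** In each cell, sum the field over the level sets of $a_s$ in $U'$. A square of side $\lambda$ defines a Hankel block of length less than $2\lambda$, which we apply by FFT. Add the results level by level and distribute them to $U$. For the distance distribution, convolve the two vectors of level sizes in each square instead.

By the two lemmas, a node costs $\tilde O(n^{e_{2d+2}})$, both in time and in total block length. Summing over the nodes proves Theorem 2.4. ∎

### 2.4 Matching Lower Bounds

A class is *leaf-closed* if it is closed under attaching a new vertex of degree one. A function $f$ is *generic* if $f(0),f(1),\ldots$ are algebraically independent over $\mathbb Q$. This holds almost surely when the values are drawn independently from continuous distributions.

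A *linear circuit* is an acyclic network whose gates form linear combinations with fixed complex coefficients. Its size is its number of wires. It may depend arbitrarily on $G$ and $f$, so it models inference after unlimited pre-processing. We write $\mathrm R\langle a,b,c\rangle$ for the tensor rank over $\mathbb C$ of multiplying an $a\times b$ matrix by a $b\times c$ matrix.

**Theorem 2.7.** *Let $\mathcal G$ be minor-closed with theta depth at least $d$, where $1\le d<\infty$. Put $j=2d+2$ if $\mathcal G$ is leaf-closed and $j=2d+1$ otherwise, and let $F=F_j$. For every integer $g\ge2$ there is a connected $G\in\mathcal G$ with $O(g^{2F-1})$ vertices such that:*

*(a) every family of Hankel blocks covering $V\times V$ has total length at least $g^{3F-2}$;*

*(b) for generic $f$, every linear circuit for $\mathbf K_f$ has size at least $\frac12\mathrm R\langle g^{F-1},g^{F-1},g^{F}\rangle$.*

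The proof is in Sec. A.3. Part (a) gives $\mathrm{hc}_{\mathcal G}(N)=\Omega(N^{e_j})$. The schoolbook method computes the product in (b) with $g^{3F-2}$ multiplications. Hence circuits of size $O(N^{e_j-\varepsilon})$, however they are designed, yield a subcubic matrix multiplication algorithm.

**Corollary 2.8** (the Fibonacci spectrum). *Let $\mathcal G$ be a nonempty, minor-closed and leaf-closed class of bounded treewidth, with theta depth $d\le\infty$. Then*

$$\mathrm{hc}_{\mathcal G}(N)=N^{e_{2d+2}+o(1)}.$$

*Proof.* Combine Theorems 2.4 and 2.7(a). For $d=\infty$, apply the latter at every finite depth. For $d=0$, the class contains the $N$-vertex path, which has $N$ distinct distances. ∎

Let $\omega(a,b,c)$ be the exponent of $\mathrm R\langle g^a,g^b,g^c\rangle$ as $g\to\infty$, and let $\omega=\omega(1,1,1)$. Rank is symmetric and submultiplicative. So $\omega(\cdot)$ is symmetric and subadditive, and $\mathrm R\langle g^a,g^b,g^c\rangle\ge g^{\omega(a,b,c)}$.

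**Corollary 2.9** (dichotomy). *Let $\mathcal G$ be any minor-closed class.*

*(i) If some $\Theta_t$ is not in $\mathcal G$, then $(\mathcal G,f)$ is $\tilde O(N)$-tractable for every $f$.*

*(ii) Otherwise, for every generic $f$, linear circuits for GFI on $\mathcal G$ need size $\Omega(N^{\omega(1,1,2)/3})$ in the worst case. If $\mathcal G$ is also leaf-closed, they need size $\Omega(N^{7\omega/15})$.*

*Proof.* A $(1,t)$-theta has $\Theta_t$ as a minor, and $\Theta_{3t}$ contains a $(1,t)$-theta. So the depth is $0$ in case (i) and positive in case (ii). A minor-closed class excluding a planar graph has bounded treewidth (Robertson & Seymour, 1986), so Theorem 2.4 gives (i). For (ii), use Theorem 2.7(b) with $d=1$. Here $F=2$ applies to the minors of the theta graphs, and $F=3$ applies in the leaf-closed case, where $3\,\omega(2,2,3)\ge\omega(7,7,7)=7\omega$. ∎

**Remark 2.10.** The second bound in (ii) is superlinear if $\omega>15/7$. The recently announced equality $\omega=9/4$ (OpenAI, 2026) would make it $\Omega(N^{21/20})$. The first bound is superlinear if the dual exponent $\alpha=\sup\{c:\omega(1,1,c)=2\}$ is below $2/3$, because $\omega(1,1,2)=3$ implies $\omega(3,3,2)\le6$. The value $\alpha=1/2$ has also been announced (see the account in arXiv:2612.27091). We have not verified these announcements, and our proofs do not use them.

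## 3. Examples

Table 1 evaluates the exponent on several classes.

**Table 1.** Exponent of TiledFactorization. In every row it is optimal for Hankel blocks.

| Class | Theta depth | Exponent |
|---|---|---|
| trees, BCTW graphs | $0$ | $1$ |
| outerplanar graphs | $0$ | $1$ |
| forests plus one vertex; $\mathcal G_1$ | $1$ | $7/5$ |
| $\mathcal G_2$ | $2$ | $22/15$ |
| $\mathcal G_3$ | $3$ | $61/41$ |
| treewidth at most $k$, for $k\ge2$ | $\infty$ | $3/2$ |

**Depth zero.** Suppose all bags are connected and have fewer than $t$ vertices. Then no bag meets both trees of a $t$-wide double tree. Some bag therefore separates the trees and meets every rung, so there is no $(1,t)$-theta. Theorem 2.4 thus recovers the BCTW theorem of Choromanski et al. (2023), though with more logarithmic factors. Outerplanar graphs have depth $0$ because they exclude $\Theta_3$ as a minor.

**Every depth occurs.** Let $\mathcal G_0$ be the class of forests. Let $\mathcal G_d$ consist of the graphs in which every 2-connected component has a vertex whose deletion leaves a graph in $\mathcal G_{d-1}$. This is the recursion behind the variant of treedepth studied by Huynh et al. (2022).

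The class $\mathcal G_d$ is leaf-closed and has treewidth at most $d+1$. It is minor-closed by induction. Indeed, a 2-connected minor comes from one 2-connected component, and we can delete the branch set containing that component's special vertex (or any branch set, if none contains it).

To see that its depth is at least $d$, let $H_0$ be a path of length $t$ whose ends are its two terminals. Build $H_{i+1}$ from $t$ copies of $H_i$. Join their first terminals to a new first terminal by paths of length $t$, and do the same for their second terminals. Then $H_d$ is a $(d,t)$-theta, and deleting a terminal shows inductively that $H_d\in\mathcal G_d$.

Conversely, take a $(d+1,2)$-theta and keep only its nested rungs and the subtrees they span. The result is 2-connected and contains two vertex-disjoint $(d,2)$-thetas, one of which survives the deletion of any vertex. By induction it is not in $\mathcal G_d$. So $\mathcal G_d$ has depth exactly $d$.

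**The remaining rows.** Forests plus one vertex form a minor-closed and leaf-closed subclass of $\mathcal G_1$ containing every $\Theta_t$. All the graphs $H_d$ are series-parallel, so treewidth $2$ already allows infinite depth.

## 4. Conclusion

On minor-closed and leaf-closed classes of bounded treewidth, theta depth determines the exponent of integration by Hankel blocks, and one algorithm attains it on all of them. Two gaps remain. Without leaf-closure, we only place the exponent between $e_{2d+1}$ and $e_{2d+2}$. For algorithms that may use fast matrix multiplication, we have lower bounds but not the exact exponent when $d\ge1$.

## Appendix A. Theoretical Analysis

### A.1 Warmup: Proof of Lemma 2.5

We run the greedy algorithm for a laminar matroid. Store $a_s(U)$ and $a_s(U')$ in binary tries, and search depth-first through the dyadic squares that meet their product. Mark each point that is reached. Call a square *full* when its number of marks equals its side length, and abandon a square as soon as it is full.

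No square receives more marks than its side length. So every cover has total side length at least the number of marks. At the end, every point of the product lies in a full square. The maximal full squares are disjoint, and their total side length equals the number of marks. They therefore form an optimal cover.

Every square that is entered receives a mark, and each mark lies in $O(\log N)$ squares. This gives the time bound. ∎

### A.2 Proof of Lemma 2.6

Fix a node and a round. Write $a=a_s$, and let $\bar n$ be the least power of two that is at least $n$. A *scale* is a power of two in $[1,\bar n]$. For $X\subseteq W$, let $\nu_X(\lambda)$ be the number of dyadic intervals of length $\lambda$ that meet $a(X)$. This is non-increasing in $\lambda$. For every scale $\lambda$, the set $a(X)\times a(X')$ has a cover of total side length $\lambda\,\nu_X(\lambda)\nu_{X'}(\lambda)$.

For each $r\in S$, give every $u\in W\setminus S$ a parent, namely a neighbor at which $a_r$ is smaller by one. This defines a forest $\Phi_r$ on $W$ whose roots are the vertices of $S$. For $r\ne s$ we have:

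$(\ast)$ The function $\delta_r$ changes by at most $2$ along any edge of $G$. It is non-decreasing toward the roots of $\Phi_s$, and non-increasing toward the roots of $\Phi_r$.

**The case $d=\infty$.** This is essentially the argument of Gaspers & Lau (2019). Since $\Phi_s$ has $|S|$ trees, $\nu_W(\bar n)=O(1)$. Hence

$$\mathrm{opt}(U,U')\le\min\{|U||U'|,O(n)\}=O\big(\sqrt n\,(|U|+|U'|)\big).$$

The sum over the cells of the round is $O(n^{3/2})$.

From now on $d<\infty$. Fix $t$ such that no graph in $\mathcal G$ contains a $(d+1,t)$-theta.

**Twigs.** Let $U$ be either side of a cell, with box $Q=\prod_r[l_r,h_r]$. Put $Q^+=\prod_r[l_r,h_r+2t+1]$, and restrict $\Phi_s$ to the vertices with signature in $Q^+$. The components that meet $U$ are the *twigs* of $U$. Let $\hat U\supseteq U$ be their union.

The intervals used in one coordinate are disjoint. So, on each side, a signature lies in at most $(2t+2)^{|S|}$ enlarged boxes of the round. Therefore

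$$\sum_{\text{cells}}\big(|\hat U|+|\hat U'|\big)=O(n).\tag{1}$$

Call $X\subseteq W$ *regular* if there are scales $\mu_0\le\dots\le\mu_{d+1}=\bar n$ such that

$$\nu_X(\mu_0)=O(|X|/\mu_0)\qquad\text{and}\qquad\nu_X(\mu_i)=O(\bar n/\mu_{i+1})\quad(0\le i\le d).\tag{2}$$

**Lemma A.1.** *The set $\hat U$ can be partitioned into $O(\log^{d+1}N)$ regular sets.*

*Proof.* For a twig $Z$, let $\mu_0$ be the least scale that is at least $|Z|$. The set $a(Z)$ consists of at most $\mu_0$ consecutive integers. So any union of twigs with the same $\mu_0$ satisfies the first bound in (2). At most $|S|$ twigs contain a root. Each of these is regular on its own, with $\mu_i=\bar n$ for $i\ge1$.

**1. Each remaining twig contains a rung.** Let $x_Z$ be the top vertex of $Z$. Its parent has signature outside $Q^+$. By $(\ast)$, the parent has $\delta_r\ge h_r+2t+2$ for some $r$, and so $\delta_r(x_Z)\ge h_r+2t$.

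Walk from a vertex of $Z\cap U$ up to $x_Z$, and let $y_Z$ be the last vertex with $\delta_r\le h_r$. Then $\delta_r(y_Z)\in\{h_r-1,h_r\}$. Let $P_Z$ be the part of the walk from $y_Z$ to $x_Z$. Call $\eta_Z=a(x_Z)$ the *height* of $Z$. Since $a_r=a+\delta_r$,

$$|a_r(y_Z)-h_r-\eta_Z|\le\mu_0.\tag{3}$$

Sort the twigs into $O(\log N)$ *groups* according to $\mu_0$, the index $r$, the root of $x_Z$ in $\Phi_s$, and the root of $y_Z$ in $\Phi_r$. Fix a group. Let $T_1$ be the union of the paths in $\Phi_s$ from the vertices $x_Z$ to their root. Let $T_2$ be the union of the paths in $\Phi_r$ from the vertices $y_Z$ to theirs.

By $(\ast)$, we have $\delta_r\ge h_r+2t$ on $T_1$ and $\delta_r\le h_r$ on $T_2$. Thus the two trees are at distance at least $t$, and $P_Z$ meets $T_2$ only in $y_Z$. Proper ancestors of the vertices $x_Z$ have $\delta_r\ge h_r+2t+2$ and lie in no twig. Hence $P_Z$ meets $T_1$ only in $x_Z$. The paths $P_Z$ are therefore the rungs of a $t$-wide double tree.

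**2. A packing bound.** Define a metric on the group by

$$\Delta(Z,Z')=\max\{\mathrm{dist}_{T_1}(x_Z,x_{Z'}),\ \mathrm{dist}_{T_2}(y_Z,y_{Z'})\}.$$

We claim that, for a scale $\mu$, any set of twigs with pairwise $\Delta>\mu$ has $O(\bar n/\mu)$ members.

By repeatedly removing a rooted subtree of height $\lfloor\mu/2\rfloor$, partition each tree into $O(\bar n/\mu)$ subtrees of diameter at most $\mu$. The rungs of our set join distinct pairs of these subtrees. They thus give the edges of a simple minor of $G$ with $O(\bar n/\mu)$ vertices. This minor has at most $\mathrm{tw}(G)$ times as many edges as vertices, which proves the claim.

**3. Choosing the scales.** For $1\le i\le d+1$, let $\mu_i(Z)$ be the least scale $\mu\ge\mu_0$ such that the rungs of the twigs within $\Delta$-distance $\mu$ of $Z$ include an $(i,t)$-nested set. If there is none, put $\mu_i(Z)=\bar n$. These scales are non-decreasing in $i$, and $\mu_{d+1}(Z)=\bar n$ by the choice of $t$.

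Split the group into $O(\log^dN)$ *subgroups* according to $(\mu_1,\ldots,\mu_d)$. Let $X$ be the union of the twigs in one subgroup. We verify the second bound in (2) for a fixed $i$.

If $\mu_{i+1}<4\mu_i$, it holds because $a(X)$ lies in an interval of length $n$. Suppose then that $\mu_{i+1}\ge4\mu_i$. Since $\mu_i<\bar n$, every $Z$ in the subgroup has an $(i,t)$-nested set $\mathcal R_Z$ within distance $\mu_i$. For $i=0$ we take its own rung.

Balls in a tree are subtrees, and both $a$ and $a_r$ are 1-Lipschitz on $G$. Together with (3), this gives

$$|a-\eta_Z|\le\mu_i\ \text{ on }T_1[\mathcal R_Z],\qquad|a_r-h_r-\eta_Z|\le2\mu_i\ \text{ on }T_2[\mathcal R_Z].\tag{4}$$

Choose a maximal set of *centers* in the subgroup with pairwise $\Delta>\mu_{i+1}/4$. There are $O(\bar n/\mu_{i+1})$ centers, and every twig of the subgroup is within $\mu_{i+1}/4$ of one.

Consider the twigs of the subgroup within that distance of a center $Z_0$. Suppose $t$ of them have heights pairwise differing by at least $(t+4)\mu_i$. By (4), their sets $\mathcal R_Z$ span subtrees that are pairwise at distance at least $t$ in $G$, in both trees. Their union is then an $(i+1,t)$-nested set within distance $\mu_{i+1}/4+\mu_i\le\mu_{i+1}/2$ of $Z_0$. This contradicts the definition of $\mu_{i+1}(Z_0)$.

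So the heights of these twigs all lie within $(t+4)\mu_i$ of at most $t-1$ values. Their $a$-values therefore meet $O(t^2)$ dyadic intervals of length $\mu_i$. Summing over the centers proves (2). ∎

The Fibonacci numbers appear when the scales of two regular sets interleave. Put $F=F_{2d+2}$, $g=\bar n^{1/(2F-1)}$ and $\beta=g^{F-1}$. Then $\bar n=g\beta^2$ and $\bar n\beta=\bar n^{e_{2d+2}}$.

**Lemma A.2.** *If $X$ and $X'$ are regular, some scale $\lambda$ satisfies*

$$\lambda\,\nu_X(\lambda)\nu_{X'}(\lambda)=O\big(\beta\,(|X|+|X'|)\big).$$

*Proof.* Let the scales of the two sets be $\mu_i$ and $\mu'_i$, and assume $\mu_0\ge\mu'_0$. By (2), the choice $\lambda=\mu_0$ works if $\nu_{X'}(\mu_0)=O(\beta)$. We may therefore assume $|X'|\ge\beta$. Then any scale with $\lambda\nu_X(\lambda)\nu_{X'}(\lambda)\le\beta^2$ works, so we may also assume

$$\bar n/\lambda\le g\,\nu_X(\lambda)\nu_{X'}(\lambda)\qquad\text{for every scale }\lambda.\tag{5}$$

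Merge the non-increasing lists $\mu_d,\ldots,\mu_1$ and $\mu'_d,\ldots,\mu'_1$, keeping only the terms larger than $\mu_0$. This gives $\lambda_1\ge\dots\ge\lambda_J$ with $J\le2d$. Extend the list by $\lambda_{-1}=\mu_{d+1}$, $\lambda_0=\mu'_{d+1}$ and $\lambda_{J+1}=\mu_0$. The numbers $B_j=\bar n/\lambda_j$ are non-decreasing, and $B_{-1}=B_0=1$.

Fix $1\le j\le J+1$. Let $\lambda_p=\mu_{i+1}$ be the last term before position $j$ that comes from $X$. Then $\mu_i\le\lambda_j$, so (2) gives $\nu_X(\lambda_j)=O(B_p)$. In the same way $\nu_{X'}(\lambda_j)=O(B_{p'})$, where $p'<j$ is the last position that comes from $X'$.

Since $p\ne p'$, inequality (5) yields

$$gB_j=O\big((gB_{j-1})(gB_{j-2})\big).$$

By induction, $B_j=O(g^{F_{j+2}-1})$. Using the bound on $\nu_{X'}$ at position $J+1$, we conclude that $\nu_{X'}(\mu_0)=O(B_J)=O(\beta)$. ∎

**Putting the pieces together.** Partition $\hat U$ and $\hat U'$ by Lemma A.1, and apply Lemma A.2 to every pair of parts. This gives $\mathrm{opt}(U,U')=\tilde O(\beta(|\hat U|+|\hat U'|))$. By (1), the sum over the cells of the round is $\tilde O(n\beta)=\tilde O(n^{e_{2d+2}})$. ∎

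### A.3 Proof of Theorem 2.7

We first show that nested thetas can be contracted to have prescribed distances.

A *digit system* is a list of pairs $(b_1,w_1),\ldots,(b_d,w_d)$ of positive integers with $w_i\ge b_{i+1}w_{i+1}$. Its *offsets* are the numbers $\sum_ij_iw_i$ with $0\le j_i<b_i$. They are distinct and smaller than $b_1w_1$. Its *size* is

$$\sigma=\sum_i(b_1\cdots b_i)\,b_iw_i .$$

**Lemma A.3.** *Let $\mathcal G$ be minor-closed with theta depth at least $d\ge1$. Take a left and a right digit system with $d$ digits each, of sizes $\sigma$ and $\sigma'$, and an integer $\Lambda\ge2$. Then $\mathcal G$ contains a graph made of two disjoint rooted trees, each with at most $\sigma+\sigma'$ edges, joined by internally disjoint paths of length $\Lambda$. There is one such path for every left offset and one for every right offset. In both trees:*

- *the end of each path has depth equal to its offset;*
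- *every edge lies on a root path to a left end or to a right end, but not on both kinds.*

*Proof.* Suppose first that $\mathcal G$ contains every subdivision of every ladder (a grid with two rows). Take both trees to be paths, with the left and right ends on opposite sides of the root. The resulting graph is a minor of a subdivided ladder, so we are done.

Otherwise there is an $m$ for which no graph in $\mathcal G$ contains the following *forbidden configuration*: two disjoint paths joined by $m$ disjoint rungs of length at least $m$, whose ends are pairwise at least $m$ apart on both paths. Indeed, by the Erdős–Szekeres theorem, at least $\sqrt m$ of these rungs occur in the same or in opposite orders on the two paths. For large $m$ they give any prescribed subdivided ladder as a minor.

**Claim.** *Fix a digit system with $i\ge0$ digits and size $\sigma$, and let $t$ be large enough. Let $\mathcal R$ be $(i,t)$-nested in a $t$-wide double tree of a graph in $\mathcal G$, with both trees rooted arbitrarily. Then we can choose distinct rungs $P_p\in\mathcal R$, one for each offset $p$, and a set $E_c$ of at most $\sigma$ edges of each $T_c$, so that the root path to the end of $P_p$ contains exactly $p$ edges of $E_c$. Moreover, every edge of $E_c$ lies on one of these root paths.*

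We use induction on $i$. The case $i=0$ is trivial. For $i\ge1$, put $L=b_1w_1$ and take $t\ge m+2L$.

The *stem* of a part $\mathcal R_j$ in $T_c$ consists of the last $L$ edges of the path from the root to $T_c[\mathcal R_j]$. In each tree, at most one part is too close to the root to have a stem, and we discard it. Let $Y_{c,j}$ be $T_c[\mathcal R_j]$ together with its stem, and let $z_{c,j}$ be its top vertex. For fixed $c$, these subtrees are pairwise at distance at least $m$.

The ancestor relation on the vertices $z_{c,j}$ gives two partial orders on the parts. Applying Dilworth's theorem twice, for large $t$ we find $\max(m,b_1)$ parts that form a chain or an antichain in each order.

They cannot form a chain in both. If they did, their top vertices would lie on one root path in each tree. We could then take one rung from each part and extend it inside $Y_{1,j}$ and $Y_{2,j}$ until it first meets these two paths. This is the forbidden configuration.

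So we can number $b_1$ of the parts $0,\ldots,b_1-1$ with ancestors first in both trees. A root path to a vertex of $Y_{c,j}$ then meets $Y_{c,j'}$ only if $j'\le j$.

Apply the induction hypothesis to each of these parts, using the remaining digits and the trees $T_c[\mathcal R_j]$ rooted at their top vertices. Put the resulting edges into $E_c$. Next, for $j=0,1,\ldots$ in turn, add edges of the $j$-th stem until the root path to $T_c[\mathcal R_j]$ has exactly $jw_1$ edges of $E_c$.

This is possible. The stem has $L\ge jw_1$ edges, so we only need to check that the path does not already have too many. If it has any edge of $E_c$, its last such edge lies on the root path to a chosen rung of some part $j'<j$. The path therefore has fewer than $(j'+1)w_1\le jw_1$ of them.

We have used at most $b_1L$ stem edges, plus at most $b_1$ times the size of the remaining system. The total is at most $\sigma$, which proves the Claim.

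**Separating left from right.** Take a $(d,t)$-theta with $t$ large. In each tree, pick one vertex in the subtree of each part, and root the tree at a centroid of these $t$ vertices. Discard the at most two parts whose subtrees contain a root.

Each branch at a root contains at most $t/2$ parts. So the branches of each tree can be labeled left or right with at least $t/5$ parts on each side. After swapping the labels in $T_2$ if necessary, at least $t/10$ parts are left in both trees and at least $t/10$ are right in both. (If either count is below $t/10$, both mixed counts exceed $t/10$.)

These two families contain $(d,\lfloor t/10\rfloor)$-nested sets. Apply the Claim to them with the left and right digit systems. Delete everything except the trees and the chosen rungs, contract all unchosen tree edges, and shorten the rungs to length $\Lambda$. ∎

**The hard graph.** We encode a row index and a column index as complementary digits of one distance. A similar encoding appears in Indyk's reduction from matrix multiplication to Hamming distances (see Gawrychowski & Uznański, 2018). Here the digits alternate between the two sides, with radices chosen to keep the graph small.

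Put $J=j-2$, $\beta=g^{F-1}$ and $\Lambda=g\beta+3$. Let $B_i=g^{F_{i+2}-1}$ for $-1\le i\le J$, and let $B_{J+1}=B_J=\beta$. For $1\le i\le J+1$ define the integers

$$b_i=B_i/B_{i-2},\qquad w_i=b_{i+1}\cdots b_{J+1}.$$

Then $b_1\cdots b_i=B_iB_{i-1}$, and $b_ib_{i-2}b_{i-4}\cdots=B_i$. Let $\mathcal P$ be the set of offsets formed by the odd-numbered digits, and $\mathcal Q$ the set formed by the even-numbered digits. Both have $\beta$ elements, and all $\beta^2$ sums $p+q$ are distinct.

Apply Lemma A.3 with digits $1,3,\ldots,2d-1$ on the left and $2,4,\ldots,2d$ on the right. The contribution of digit $i$ to the size of its system is

$$B_i\,b_iw_i=\frac{B_i\,\beta^2}{B_{i-1}B_{i-2}}\le g\beta^2 .$$

If $j=2d+1$, all digits have now been used. If $j=2d+2$, digit $2d+1$ remains, and it has weight $1$. In that case $\mathcal G$ is leaf-closed, and we attach a pendant path with $b_{2d+1}-1$ edges to every interior vertex of every left path. A vertex $h$ steps along a pendant path is given the offset of its left path plus $h$.

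The resulting graph $G$ lies in $\mathcal G$ and has $O(g\beta^2)=O(g^{2F-1})$ vertices.

For $p\in\mathcal P$ and $0<\ell<\Lambda$, let $u_{p,\ell}$ be the left vertex with offset $p$ that lies at, or hangs from, position $\ell$ counted from the first tree. For $q\in\mathcal Q$, let $v_{q,\ell}$ be the vertex of the right path with offset $q$ at position $\ell$ counted from the second tree. Then

$$\mathrm{dist}(u_{p,\ell},v_{q,\ell'})=p+q+\Lambda-|\ell-\ell'|.\tag{6}$$

To see this, label tree vertices by their depth and all other vertices by their offset, with sign $+$ on the left and $-$ on the right. The label is constant along each joining path, and changes by one along every other edge. So any route uses at least $p+q$ edges outside the joining paths. It must also visit a tree, which takes at least $\min(\ell+\Lambda-\ell',\,\Lambda-\ell+\ell')$ edges on the joining paths. The route through one of the two roots attains both bounds.

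**Proof of (a).** Consider the pairs $(u_{p,\ell},v_{q,\ell})$. There are at least $g\beta^3=g^{3F-2}$ of them. If $(u,v)$ and $(u',v')$ are two such pairs, with positions $\ell$ and $\ell'$, then (6) gives

$$\mathrm{dist}(u,v)+\mathrm{dist}(u',v')-\mathrm{dist}(u,v')-\mathrm{dist}(u',v)=2|\ell-\ell'|.$$

The left side vanishes inside a Hankel block. So all of our pairs in one block have the same position, and hence have distinct distances $p+q+\Lambda$. A block therefore covers no more of them than its length. ∎

**Proof of (b).** We differentiate the circuit with respect to the values of $f$. Arguments using derivations are standard in algebraic complexity (see Bürgisser et al., 1991).

Suppose a circuit for $\mathbf K_f$ has $\rho$ wires, with coefficients $\kappa_e$. Each entry of $\mathbf K_f$ is a sum, over input-output paths, of products of coefficients. For any derivation $\partial$ of the field $\mathbb C$, the product rule gives

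$$\partial\mathbf K_f=\sum_e\partial(\kappa_e)\,\mathbf r_e\mathbf l_e^{\top}.$$

Here $\mathbf l_e$ lists the path sums from the inputs to the tail of $e$, and $\mathbf r_e$ lists those from the head of $e$ to the outputs. Neither depends on $\partial$.

The values of $f$ extend to a transcendence basis of $\mathbb C$ over $\mathbb Q$, and derivations extend to algebraic extensions in characteristic zero. So for every $z\ge0$ there is a derivation with $\partial f(z')=\mathbf 1[z'=z]$ for all $z'$. Consequently, all the matrices $\big[\mathbf 1[\mathrm{dist}(u,v)=z]\big]_{u,v}$ lie in the span of $\rho$ fixed matrices of rank at most one.

Index rows by $(p,\ell)$ and columns by $(q,\ell')$, where $2\le\ell,\ell'\le\Lambda-2$. Define three families of matrices by their entries:

$$\begin{aligned}
\mathbf M_z&:\ \ \mathbf 1[\mathrm{dist}(u_{p,\ell},v_{q,\ell'})=z],\\
\mathbf M'_z&:\ \ \mathbf 1[\mathrm{dist}(u_{p,\ell-1},v_{q,\ell'})=z]+\mathbf 1[\mathrm{dist}(u_{p,\ell+1},v_{q,\ell'})=z],\\
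\mathbf D_z&:\ \ \mathbf 1[\ell=\ell']\cdot\mathbf 1[p+q+\Lambda=z].
\end{aligned}$$

The first two families are obtained by fixed row and column operations. So together they lie in the span of $2\rho$ matrices of rank at most one.

By (6), if $\ell\ne\ell'$, replacing $\ell$ by $\ell\pm1$ raises the distance by one in one direction and lowers it by one in the other. If $\ell=\ell'$, it lowers the distance by one in both directions. Hence, for $z\ge1$,

$$\mathbf M'_z-\mathbf M_{z-1}-\mathbf M_{z+1}=\mathbf D_{z+1}-\mathbf D_{z-1}.$$

Since $\mathbf D_0=\mathbf D_1=0$, every $\mathbf D_z$ lies in the same span.

The sums $p+q$ are distinct, so $\mathbf D_{p+q+\Lambda}=\mathbf E_{pq}\otimes\mathbf I_{g\beta}$, where $\mathbf E_{pq}$ is a matrix unit. These are exactly the slices of the tensor for multiplying a $\beta\times\beta$ matrix by a $\beta\times g\beta$ matrix. Therefore $\mathrm R\langle\beta,\beta,g\beta\rangle\le2\rho$. ∎
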